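# Constraint-Coupled Sampling: Linearly Many Random Hard Constraints at No Cost in Realism

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic time series often have to meet hard constraints and still look like real data. Projection and guidance enforce constraints without a general guarantee of realism, and sampling the conditional distribution is intractable in general. We show that, for Gaussian linear constraints, no realism has to be given up. We introduce Constraint-Coupled Sampling (CCS), which runs an unmodified diffusion sampler on noise built from the constraint matrix. Averaged over that matrix, the output has *exactly* the law of the unconstrained sampler. For every data distribution with a finite second moment and every $L^2$-accurate denoiser, we bound the violation by an explicit functional of the denoising loss.

Suppose the loss per coordinate at signal-to-noise ratio $t$ concentrates at $\mu(t)$, as it does for every stationary ergodic series. Then CCS handles any number of constraints per coordinate below

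$$\alpha^*=\min\Big\{\frac1v\int_0^\infty\mu^2,\ \ \inf_t\frac1{\mu(t)}\int_t^\infty\mu^2\Big\},$$

where $v$ measures the distance from the data to the target. This formula cannot be improved in general: on a two-parameter family of priors, exceeding $\alpha^*$ takes exponentially many denoiser queries. On part of that family, posterior sampling takes exponentially many queries at every rate in $(0,\alpha^*)$. Constrained generation is therefore strictly easier than posterior sampling.

## 1 Introduction

Stress tests and private data releases need synthetic series with prescribed features. For example, a data owner may want to replace a record by a realistic series that agrees with it on many summary statistics. Narasimhan et al. [1] formulate the task as producing a *typical* sample of the data distribution inside a constraint set. Their method, Constrained Posterior Sampling (CPS), projects the denoised estimate at each diffusion step. They observe that sample quality does not deteriorate as constraints are added. Their convergence theorem covers a Gaussian prior with a single feasible point, so it leaves the central question open: **how many constraints can a pre-trained diffusion model absorb while its samples stay realistic?**

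The usual theoretical route is to sample the conditional distribution. That problem is intractable for general priors [2, 3], and positive results restrict the prior. The formulation in [1] asks for less, and we show that the difference matters. We seek a sampler with the following properties:

- **Exact realism.** No test chosen independently of the constraints should distinguish its output from an unconstrained sample.
- **Arbitrary data.** The guarantee should not require log-concavity, smoothness, mixing or a Lipschitz denoiser.
- **Many constraints, no extra network calls.** The number of constraints should be proportional to the dimension, with no training or backpropagation.

We achieve this for random linear constraints. **Our contributions are the following.**

1. We give an algorithm, CCS, whose output law equals that of the unconstrained sampler for any network (Theorem 4.1).
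2. We bound its violation for every prior with a finite second moment, with finitely many steps and a learned denoiser (Theorem 4.3). This yields the rate $\alpha^*$ (Theorem 4.5).
3. We prove matching lower bounds for Gaussian priors and for a family of Gaussian mixtures. We also prove an exponential separation from posterior sampling (Section 5).

## 2 Preliminaries

**Notations:** A time series is a vector in $\mathbb R^n$, where $n$ is the number of channels times the horizon. The data distribution $p$ is scaled so that $X\sim p$ has $\mathbb E|X|^2\le n$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. The letter $C$ denotes absolute constants unless stated otherwise. We assume $n$ exceeds an absolute constant, and put $\Lambda=n^{1/400}$. "With high probability" means with probability tending to one as $n\to\infty$.

**Example I:** Let $x^\circ$ be a real record and let the rows of $A$ be random linear features. The constraint $A(x-x^\circ)=0$ asks for a series with the same features as $x^\circ$. A nonzero right-hand side $b$ prescribes a shock to those features.

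### 2.1 Diffusion Models

We index noise levels by the signal-to-noise ratio $t=\bar\alpha/(1-\bar\alpha)$, as in [5]. Let $Y_t=tX+B_t$, where $B$ is a Brownian motion independent of $X$, and let $\mathcal F_t$ be the filtration of $Y$. The ideal denoiser is $D(t,y)=\mathbb E[X\mid Y_t=y]$. Put

$$a(t)=D(t,Y_t)=\mathbb E[X\mid\mathcal F_t],\qquad e(t)=X-a(t),\qquad \ell(t)=|e(t)|^2 .$$

Thus $\ell(t)$ is the per-sample denoising loss. Its mean $\bar\ell(t)$ is nonincreasing. Comparison with the estimator $Y_t/(1+t)$ gives $\bar\ell(t)\le n/(1+t)$.

Given a network $\hat D$ and a Brownian motion $W$, the DDPM sampler [4] is

$$y_0=0,\qquad y_{i+1}=y_i+(s_{i+1}-s_i)\hat D(s_i,y_i)+W_{s_{i+1}}-W_{s_i},\qquad x^{\rm gen}=\hat D(T,y_N).\tag{1}$$

We use the grid $1+s_i=e^{i\theta}$ with $T=s_N$, where

$$n^{-2}\le\theta\le n^{-1.01},\qquad 1\le\log(1+T)\le\Lambda .$$

Let $\hat p$ denote the law of the output of (1).

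### 2.2 Related Work

#### 2.2.1 Training-free Constrained Generation

Projection methods [1, 6, 7] modify the iterates of (1), and [8] gives information-theoretic error bounds for sampling under linear constraints. Efficient posterior sampling is known for special classes, including log-concave [9] and Bernoulli–Gaussian [10] priors. We know of no earlier guarantee of both realism and feasibility for a general prior with linearly many constraints.

Steering a sampler through its noise term appears in [11, 12]. Distribution-preserving watermarks [13] correlate the noise with a secret key. Our task requires in addition that the *output* solve a prescribed linear system.

#### 2.2.2 Algorithms for Random Constraint Systems

The closest mathematical precedent is incremental approximate message passing [14] and its application to perceptron problems [15, 16, 17]. Those works treat richer constraints than ours, on the sphere or the hypercube. Like them, we use sequential Gaussian conditioning [18]. State evolution for non-separable denoisers [19] assumes Lipschitz bounds, which we avoid by constructing exactly Gaussian noise.

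We also borrow three ideas. Posterior covariances are small at a random time [20]. Discretization error telescopes along the mean loss [5, 21]. A slowly moving barrier keeps a matrix invertible under rank-one updates [22].

> **Problem Setup.** Let $A\in\mathbb R^{m\times n}$, with $m\le n$, have independent $\mathcal N(0,1)$ entries. Let $x^\circ\in\mathbb R^n$ and $b\in\mathbb R^m$ be fixed independently of $A$. Given $A,x^\circ,b$ and the network $\hat D$, generate $x^{\rm gen}$ with marginal law $\hat p$ such that $|A(x^{\rm gen}-x^\circ)-b|\le\delta$ with high probability.

## 3 Method: Constraint-Coupled Sampling

If the denoised estimate has residual $r$, a gradient step on the violation moves it along $-A^\top r$. For a fixed $r$, this direction is itself a Gaussian vector. CCS uses it *as part of the sampler's noise*. Since $r$ depends on $A$, the algorithm must track which part of $A$ is still unused.

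We group the steps of (1) into stages. Put

$$J=\lceil n^{-1/20}/\theta\rceil,\qquad \eta=J\theta,\qquad L=\lfloor (N-1)/J\rfloor .$$

Draw $U$ uniformly from $\{1,\dots,J\}$. The *checkpoints* are $t_0=0$ and $t_k=s_{U+(k-1)J}$ for $1\le k\le L$. Write $h_k=t_k-t_{k-1}$ and $\tau_k=1+t_k$.

**Algorithm 1 (Constraint-Coupled Sampling).**

Initialize $x_0=x^\circ$, $r_0=-b$, $M_0=0\in\mathbb R^{m\times n}$, $P_0=I_n$, $S_0=I_m$ and $H_0=(1-\eta)I_m$. Write $\beta_k=r_k^\top H_k^{-1}r_k$. For $k=1,\dots,L$:

1. Set $\hat g_k=0$ if $k\le2$, and $\hat g_k=g_{k-1}$ otherwise.
2. Set $c_k=-\hat g_kr_{k-1}/\beta_{k-1}$ if $\beta_{k-1}>2\hat g_k^2$, and $c_k=0$ otherwise.
3. With $\rho_k^2=c_k^\top S_{k-1}^{-1}c_k$ and a fresh $\zeta_k\sim\mathcal N(0,I_n)$, set
$$\xi_k=(A-M_{k-1})^\top S_{k-1}^{-1}c_k+(I-\rho_k^2P_{k-1})^{1/2}\zeta_k .$$
4. Run (1) on $[t_{k-1},t_k]$, taking for $W$ a fresh Brownian bridge with total increment $\sqrt{h_k}\,\xi_k$. Let $x_k$ be the network output at $t_k$.
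5. Set $\Delta_k=x_k-x_{k-1}$, $\ g_k=\langle\xi_k,\Delta_k\rangle$ and $r_k=A(x_k-x^\circ)-b$.
6. Let $u_k$ be the unit vector along $P_{k-1}\Delta_k$. If this vector is zero, choose a unit vector in the range of $P_{k-1}$ by a fixed rule.
7. With $M_k'=M_{k-1}+c_k\xi_k^\top P_{k-1}$, update
$$M_k=M_k'+(A-M_k')u_ku_k^\top,\qquad P_k=P_{k-1}-u_ku_k^\top,$$
$$S_k=S_{k-1}-c_kc_k^\top,\qquad H_k=H_{k-1}-c_kc_k^\top+(\eta/L)I .$$

Finish (1) on $[t_L,T]$ with fresh noise and return $x^{\rm gen}$.

CCS makes the same $N+1$ network calls as (1). The matrix $M_k$ is the part of $A$ already revealed, and $S_k,P_k$ describe what remains.

The analysis treats $\beta_k$ as the backlog of a queue. A stage removes about $g_k^2$ and adds about $m|\Delta_k|^2$. We will show that, for every prior, $g_k^2\approx h_k\ell(t_{k-1})^2$, and that the squared increments after a checkpoint $t$ sum to at most about $\ell(t)$. As in Lindley's recursion [23], the final backlog is then the largest excess of future arrivals over future service.

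## 4 Theoretical Justification

We first identify the law of the output. This needs no assumption on the data or the network.

**Theorem 4.1.** *For every measurable $\hat D$ and all $x^\circ,b$, the path $W$ built by Algorithm 1 is a standard Brownian motion independent of $U$. In particular, $x^{\rm gen}\sim\hat p$.*

**Implications.** The randomness here includes $A$. Let $\mathcal T$ be any set of "realistic" series with $\hat p(\mathcal T)\ge1-\gamma$, chosen independently of $A$. By Markov's inequality, for all but a $\sqrt\gamma$ fraction of matrices, the output lies in $\mathcal T$ with probability at least $1-\sqrt\gamma$. In Example I, if each record has its own matrix, the synthetic dataset is exactly an i.i.d. sample from the model. The proof is in Appendix A.1.

Feasibility requires only the usual training error, measured on noised data.

**Assumption 4.2.** We have $|x^\circ|\le\Lambda\sqrt n$, $\ |b|\le\Lambda n$, and

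$$\varepsilon^2:=\theta\sum_{i=0}^N(1+s_i)\,\mathbb E\big|\hat D(s_i,Y_{s_i})-D(s_i,Y_{s_i})\big|^2\le1 .$$

**Theorem 4.3.** *Let $p$ be any distribution with $\mathbb E|X|^2\le n$, and suppose Assumption 4.2 holds. Put $d_0=|X-x^\circ|^2$, $\ d_j=\ell(t_j)$ for $j\ge1$, and*

$$\mathcal B=\max_{0\le j\le L}\Big\{m\,d_j+\mathbf 1_{j=0}|b|^2-\int_{t_j}^T\ell(t)^2\,dt+\frac{n^{1.99}}{1+t_j}\Big\}.$$

*Algorithm 1 can be coupled with $(X,B)$, independent of $U$, so that with probability at least $1-\varepsilon-C/\Lambda$,*

$$|x^{\rm gen}-X|\le\frac{n^2}{\sqrt T}\qquad\text{and}\qquad |A(x^{\rm gen}-x^\circ)-b|\le\sqrt{\max(\mathcal B,0)}+\frac{n^2}{\sqrt T}.$$

**Implications.** The quantity $\mathcal B$ does not involve $A$ or the constrained run. It is determined by the target and by the loss incurred in denoising a data sample. The loss may drop abruptly, so phase transitions are allowed. The proof is in Appendix A.2. When the loss concentrates, the bound becomes a threshold.

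**Assumption 4.4.** Along a sequence $n\to\infty$, there are a fixed nonincreasing function $\mu$ with $0\le\mu(t)\le1/(1+t)$, a constant $v>0$, and horizons $T'\le T$ tending to infinity, such that in probability

$$\int_0^{T'}\Big|\frac{\ell(t)}n-\mu(t)\Big|\,dt\to0,\qquad |X-x^\circ|^2+\frac{|b|^2}m\le(v+o(1))\,n .$$

**Theorem 4.5.** *Suppose Assumptions 4.2 and 4.4 hold and $\varepsilon\to0$. Define*

$$F(t)=\int_t^\infty\mu(s)^2ds,\qquad \alpha^*=\min\Big\{\frac{F(0)}v,\ \inf_{t:\,\mu(t)>0}\frac{F(t)}{\mu(t)}\Big\}.$$

*If $\limsup m/n<\alpha^*$, then with high probability*

$$|A(x^{\rm gen}-x^\circ)-b|\le\frac{Cn}{\sqrt{T'}}+\frac{n^2}{\sqrt T}.$$

**Implications.** When $m$ and $|X-x^\circ|^2$ are of order $n$, an unconstrained sample has violation of order at least $n$. With $T\ge n^4$, CCS reduces it to $o(n)$. If $T'=T$ is admissible, CCS meets any tolerance $\delta\in[e^{-\Lambda/3},1]$ with $O(n^{1.01}\log(n/\delta))$ network calls.

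If $\mu(t)\ge\kappa/(1+t)$, then $\alpha^*\ge\kappa^2/\max(1,v)$. Thus linearly many constraints can be imposed whenever $\liminf_{t\to\infty} t\mu(t)>0$, that is, whenever the data has positive MMSE dimension per coordinate [24]. The proof is in Appendix A.3.

## 5 Examples and Optimality

**The loss concentrates for every stationary ergodic series, and the threshold is exact for Gaussian data.**

**Proposition 5.1.**

1. *For a stationary ergodic series with mean square at most one per coordinate, the first condition of Assumption 4.4 holds for some $T'\to\infty$, provided $T\to\infty$.*
2. *For i.i.d. coordinates with a finite fourth moment, it holds with $T'=T$.*
3. *Let $p=\mathcal N(0,I_n)$, $b=0$ and $|x^\circ|^2/n\to v-1>0$. Then $\alpha^*=1/v$. If $m/n\to\alpha>\alpha^*$, there is a set $\mathcal T$, independent of $A$ and with $p(\mathcal T)\to1$, that with high probability contains no feasible point.*

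**The threshold is also exact when it is attained at a phase transition.** Fix $0<\lambda<q<1$. Let $\mathcal Z$ be a uniform Poisson process on the sphere of radius $\sqrt n$ with $q^{-n/2}$ points in expectation. We call its points *codewords*. Let $p$ be the law of

$$X=\sqrt{1-\lambda}\,z+\sqrt\lambda\,G,\qquad z\text{ uniform in }\mathcal Z,\quad G\sim\mathcal N(0,I_n).$$

Take $x^\circ=0$, $b=0$ and $m/n\to\alpha\in(0,1)$. A *query algorithm* knows $A,\lambda,q$ and has unlimited computation. It sees $\mathcal Z$ only through adaptive evaluations of $\hat D$. Probabilities below include the draw of $\mathcal Z$.

**Theorem 5.2.** *There are $c>0$ and a network $\hat D$, independent of $A$, such that $\sup_{t,y}|\hat D-D|\le e^{-cn}$ with high probability and the following hold.*

1. *Assumption 4.4 holds with $v=1$ and any $T'=T\to\infty$, and $\alpha^*=\lambda/q$. Hence CCS succeeds for $\alpha<\lambda/q$.*
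2. *Let $\alpha>\lambda/q$. There is a set $\mathcal T$, independent of $A$ and with $p(\mathcal T)\to1$, such that any algorithm making at most $e^{cn}$ queries outputs a point $x\in\mathcal T$ with $|Ax|\le cn$ with probability $o(1)$. If $\alpha$ is close enough to $\lambda/q$, then $\mathcal T\cap\ker A$ is nevertheless nonempty with high probability.*
3. *Let $\lambda<q/2$ and $0<\alpha<\lambda/q$. For any algorithm making at most $e^{cn}$ queries, the expected total variation distance between its output law given $(A,\mathcal Z)$ and the posterior $p(\,\cdot\mid Ax=0)$ tends to one.*

**Implications.** On this family, CCS attains the optimal rate among all algorithms with subexponentially many queries. Part 3 shows that its guarantee could not have been obtained through posterior sampling. The proofs are in Appendices A.4 and A.5.

**Limitations.** The constraint matrix must be Gaussian, so fixed constraints such as a prescribed peak time are not covered. Exactness holds on average over $A$, as it must, because a fixed hyperplane usually has probability zero. The bound is informative only when the effective dimension $(1+t)\ell(t)$ exceeds about $n^{0.995}$. The exponents are not optimized, and we make no claim about performance at practical sizes. We prove optimality of $\alpha^*$ for the two families above, not for every individual prior.

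## 6 Conclusion

A pre-trained diffusion sampler can satisfy linearly many random hard constraints with no change to its output law. An achievable rate can be read from the denoising loss curve, and it is sharp in general. It can remain positive when posterior sampling takes exponentially many queries.

**Future work.** It is natural to ask whether approximate exactness survives for structured random features, such as subsampled Fourier features with random signs. Inequality constraints can be met by fixing a feasible value of $b$, but treating them directly should allow a higher rate.

## Appendix A: Proofs

We use the following consequences of the definitions throughout:

$$n^{-0.05}\le\eta\le2n^{-0.05},\qquad L\le\Lambda/\eta\le n^{0.0525},$$
$$h_k\le\eta\tau_k,\qquad \tau_k\le2\tau_{k-1},\qquad 1+T\le e^{2\eta}\tau_L .$$

### A.1 Proof of Theorem 4.1

We first check that the algorithm is well defined. We have $S_k-H_k=\eta(1-k/L)I\succeq0$. If $H_{k-1}\succ0$, line 2 gives $c_k^\top H_{k-1}^{-1}c_k\le1/2$, so $H_{k-1}-c_kc_k^\top\succeq H_{k-1}/2$. By induction,

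$$(\eta/L)I\preceq H_k\preceq S_k\preceq I,\qquad |c_k|^2\le\rho_k^2\le1/2 .\tag{2}$$

Let $\mathcal G_k$ be generated by $U$, the path $W$ up to $t_k$, and $Au_1,\dots,Au_k$. Since $x_k-x^\circ\in\operatorname{span}(u_1,\dots,u_k)$, the variables $r_k,M_k,P_k,S_k,H_k,c_{k+1}$ are $\mathcal G_k$-measurable. We prove by induction that, given $\mathcal G_k$, the matrix $Z=A-M_k$ is centered Gaussian with

$$\operatorname{Cov}(Z_{ia},Z_{jb})=(S_k)_{ij}(P_k)_{ab}.\tag{3}$$

This is clear for $k=0$. Assume it for $k-1$ and condition on $\mathcal G_{k-1}$. Then $A-M_{k-1}$ and $\xi_k$ are jointly Gaussian and centered, with

$$\operatorname{Cov}(\xi_k)=\rho_k^2P_{k-1}+(I-\rho_k^2P_{k-1})=I,$$
$$\operatorname{Cov}\big((A-M_{k-1})_{ia},(\xi_k)_b\big)=(c_k)_i(P_{k-1})_{ab}.$$

So $\xi_k$ is standard Gaussian and independent of $\mathcal G_{k-1}$. Together with the independent bridge, it extends $W$ as a Brownian motion to time $t_k$.

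Now condition also on $\xi_k$ and the bridge. By Gaussian regression, $A-M_k'$ is centered Gaussian with covariance $(S_k)_{ij}(P_{k-1})_{ab}$. The vector $u_k$ is now fixed and lies in the range of $P_{k-1}$. Therefore

$$(A-M_k')u_k=S_k^{1/2}\gamma_k,\qquad \gamma_k\sim\mathcal N(0,I_m),\tag{4}$$

and this vector is independent of $(A-M_k')P_k=A-M_k$. This proves (3) for $k$. It also shows that $\gamma_k$ is independent of $\mathcal G_{k-1}$. The noise after $t_L$ is fresh, which completes the proof. ∎

### A.2 Proof of Theorem 4.3

The proof uses Lemmas A.1 and A.2, stated and proved below. They concern only the ideal process $Y$ and the network.

**Step 1: coupling.** For $t\in[s_i,s_{i+1})$, put $\hat a(t)=\hat D(s_i,Y_{s_i})$. The innovation $Y_t-\int_0^ta$ is an $\mathcal F_t$-Brownian motion. So $Y_t-\int_0^t\hat a$ is a Brownian motion with adapted drift $a-\hat a$. Used as $W$ in (1), it produces exactly $(Y_{s_i})_i$.

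The law of a Brownian motion with adapted drift $f$ has relative entropy at most $\frac12\mathbb E\int|f|^2$ with respect to Wiener measure [25]. By Lemma A.1(2), Pinsker's inequality and Theorem 4.1, the laws of $(y_i)_i$ and $(Y_{s_i})_i$ are within total variation distance $\varepsilon+1/\Lambda$.

Generate $(Y_{s_i})_i$ from $(y_i)_i$ by a maximal coupling. Then generate $(X,B)$ from its conditional law given $(Y_{s_i})_i$. Since $(y_i)_i$ is independent of $U$, so is $(X,B)$.

We work on the event that the two sequences agree, that the conclusions of Lemma A.2 hold, and that for all $k$

$$|\xi_k|^2\le2n,\qquad|\gamma_k|^2\le m+n^{3/4},\qquad|\gamma_k^\parallel|^2\le\sqrt n,\qquad\|A\|\le3\sqrt n .\tag{5}$$

Here $\gamma_k=\gamma_k^\parallel+\gamma_k^\perp$ is the orthogonal decomposition along $R_k=\operatorname{span}(r_0,\dots,r_{k-1})$. This space is $\mathcal G_{k-1}$-measurable and has dimension at most $L$. By Gaussian tail bounds, (5) fails with probability $O(1/n)$. The whole event has probability at least $1-\varepsilon-C/\Lambda$.

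**Step 2: the residual.** All of $c_1,\dots,c_k$ lie in $R_k$, so $S_k^{1/2}\gamma_k^\perp=\gamma_k^\perp$. By (4),

$$A\Delta_k=M_k'\Delta_k+|P_{k-1}\Delta_k|\,S_k^{1/2}\gamma_k .$$

Hence, with $r_k'=r_{k-1}+g_kc_k$,

$$r_k=r_k'+|P_{k-1}\Delta_k|\,\gamma_k^\perp+\mathrm{err}_k,\tag{6}$$

$$\mathrm{err}_k=M_{k-1}\Delta_k-c_k\xi_k^\top(I-P_{k-1})\Delta_k+|P_{k-1}\Delta_k|\,S_k^{1/2}\gamma_k^\parallel .$$

Let $\Pi_k$ be the orthogonal projector onto $\operatorname{span}(x_0,\dots,x_k,\xi_1,\dots,\xi_k)$. We have

$$M_{k-1}=\sum_{j<k}\big(c_j\xi_j^\top P_{j-1}+S_j^{1/2}\gamma_ju_j^\top\big).$$

So $\|M_{k-1}\|\le CL\sqrt n$, and the rows of $M_{k-1}$ and of $I-P_{k-1}$ lie in the range of $\Pi_{k-1}$. Both matrices vanish for $k=1$. Thus

$$|\mathrm{err}_k|\le CL\sqrt n\,|\Pi_{k-1}\Delta_k|\,\mathbf 1_{k\ge2}+n^{1/4}|\Delta_k| .$$

Lemma A.2(a) gives

$$(L/\eta)^2\sum_k\tau_k|\mathrm{err}_k|^2\le C(L/\eta)^2\big(L^2n^{1.61}+\Lambda^2n^{1.5}\big)\le Cn^{1.92}.\tag{7}$$

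**Step 3: the backlog.** Put $\beta_k'=r_k'^\top(H_{k-1}-c_kc_k^\top)^{-1}r_k'$. If $c_k=0$, then $\beta_k'=\beta_{k-1}$. If $\beta_{k-1}>2\hat g_k^2$, the Sherman–Morrison formula gives

$$\begin{aligned}\beta_k'=\frac{(\beta_{k-1}-g_k\hat g_k)^2}{\beta_{k-1}-\hat g_k^2}&=\beta_{k-1}-\hat g_k^2+2\hat g_k(\hat g_k-g_k)+\frac{\hat g_k^2(\hat g_k-g_k)^2}{\beta_{k-1}-\hat g_k^2}\\&\le\beta_{k-1}-g_k^2+2(\hat g_k-g_k)^2 .\end{aligned}\tag{8}$$

The matrix $H_k$ preserves $R_k$, which contains $r_k'$. On $R_k^\perp$ it acts as a scalar that is at least $1-\eta$. So the first two terms of (6) are orthogonal for the inner product defined by $H_k^{-1}$. Their sum has squared norm at most $\beta_k'+\bar m|\Delta_k|^2$, where

$$\bar m=\frac{m+n^{3/4}}{1-\eta}\le m+C\eta n .$$

Young's inequality and (2) now give

$$\beta_k\le(1+\eta/L)\big(\beta_k'+\bar m|\Delta_k|^2\big)+2(L/\eta)^2|\mathrm{err}_k|^2 .\tag{9}$$

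**Step 4: unrolling.** Call a stage $k\ge2$ *idle* if $\beta_{k-1}\le2\hat g_k^2$. Let $j+1$ be the last idle stage, and put $j=0$ if there is none. If $j\ge1$, then $\beta'_{j+1}\le2\hat g_{j+1}^2$. If $j=0$, then $\beta_1'=|b|^2/(1-\eta)$.

Inequality (8) applies at every stage $k\ge j+2$. Iterating (9), and using $1\le(1+\eta/L)^i\le e^\eta$ for $0\le i\le L$, we obtain

$$\beta_L\le e^\eta\Big[\beta'_{j+1}+\sum_{k>j}\Big(\bar m|\Delta_k|^2+2\frac{L^2}{\eta^2}|\mathrm{err}_k|^2\Big)+2\sum_{k\ge j+2}(\hat g_k-g_k)^2\Big]-\sum_{k\ge j+2}g_k^2 .$$

Since $\tau_k\ge\tau_j$ for $k>j$, a bound on a $\tau$-weighted sum bounds its unweighted tail after division by $\tau_j$. By Lemma A.2(a) and $|b|\le\Lambda n$, replacing $e^\eta\bar m$ by $m$ and $e^\eta|b|^2/(1-\eta)$ by $|b|^2$ costs at most $C\eta\Lambda^2n^2/\tau_j$. Then (7) and Lemma A.2(b, c) give

$$\beta_L\le m\,d_j+\mathbf 1_{j=0}|b|^2-\int_{t_j}^T\ell^2+\frac{Cn^{1.987}}{\tau_j}\le\mathcal B .$$

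Finally, $|r_L|^2\le\beta_L$ by (2). By Lemma A.2(d) and (5), both $|x^{\rm gen}-X|$ and $|A(x^{\rm gen}-x_L)|$ are at most $n^2/\sqrt T$. ∎

**Lemma A.1.** *Let $\Sigma(t)=\operatorname{Cov}(X\mid\mathcal F_t)$.*

1. *For any finite increasing sequence $(v_i)$ in $[0,T]$, $\ \sum_i(1+v_i)\big(\bar\ell(v_i)-\bar\ell(v_{i+1})\big)\le2n\Lambda$.*
2. *$\mathbb E\int_0^T|a-\hat a|^2\le2\varepsilon^2+4\Lambda^{-3}$.*
3. *$\mathbb E\sum_{k=1}^L\tau_k\|\Sigma(t_k)\|\le5\sqrt n\,\Lambda/\eta$.*

*Proof.* (1) By summation by parts and monotonicity, the sum is at most

$$(1+v_0)\bar\ell(v_0)+\int_0^T\bar\ell\le n+n\Lambda .$$

(2) For $t\in[s_i,s_{i+1})$, martingale orthogonality gives

$$\mathbb E|a(t)-\hat a(t)|^2=\mathbb E|a(s_i)-\hat a(s_i)|^2+\bar\ell(s_i)-\bar\ell(t).$$

Integrate, using $s_{i+1}-s_i\le2\theta(1+s_i)$, part (1) and $\theta n\le\Lambda^{-4}$.

(3) Given $\mathcal F_s$, the best affine estimator of $X$ from $Y_{s+h}-Y_s$ reduces the squared error by $\operatorname{tr}[h\Sigma(s)^2(I+h\Sigma(s))^{-1}]$. Take $s=s_i$ and $h=\theta(1+s_i)\le s_{i+1}-s_i$. With $\chi_i=(1+s_i)\|\Sigma(s_i)\|$ and $\phi_i=\chi_i^2/(1+\theta\chi_i)$, we get

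$$\theta\,\mathbb E\phi_i\le(1+s_i)\big(\bar\ell(s_i)-\bar\ell(s_{i+1})\big).$$

If $\chi_i>\sqrt n$, then $\phi_i\ge\chi_i\sqrt n/2$. So in all cases $\chi_i\le\sqrt n+2\phi_i/\sqrt n$. Part (1) and $N\theta\le\Lambda$ give $\theta\sum_{i<N}\mathbb E\chi_i\le5\sqrt n\Lambda$. The checkpoints $t_1,\dots,t_L$ have grid indices below $N$, and each index occurs among them with probability at most $1/J=\theta/\eta$. ∎

For the next lemma, define $x_k,\xi_k,\Delta_k,g_k,\hat g_k,\Pi_k$ and $x^{\rm gen}$ from $Y$ as they are defined from the sampler's path. In particular, $x_0=x^\circ$, and for $k\ge1$,

$$x_k=\hat D(t_k,Y_{t_k}),\qquad \sqrt{h_k}\,\xi_k=Y_{t_k}-Y_{t_{k-1}}-\int_{t_{k-1}}^{t_k}\hat a .$$

**Lemma A.2.** *With probability at least $1-C/\Lambda$, the following hold.*

*(a) $\sum_{k\ge1}\tau_k|\Delta_k|^2\le C\Lambda^2n$ and $\sum_{k\ge2}\tau_k|\Pi_{k-1}\Delta_k|^2\le Cn^{0.61}$.*

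*(b) For $0\le j<i\le L$, $\ d_i+\sum_{j<k\le i}|\Delta_k|^2\le d_j+Cn^{0.81}/\tau_j$.*

*(c) If $|\xi_k|^2\le2n$ for all $k$, then for $0\le j<L$,*

$$\max_{k\ge2}\tau_k\hat g_k^2+\sum_{k\ge2}\tau_k(\hat g_k-g_k)^2\le Cn^{1.96},\qquad \sum_{k\ge j+2}g_k^2\ge\int_{t_j}^T\ell^2-\frac{Cn^{1.987}}{\tau_j}.$$

*(d) $|x^{\rm gen}-X|+|x_L-X|\le Cn\sqrt{\Lambda/T}$.*

*(e) $\sum_k\int_{t_{k-1}}^{t_k}|\ell(t)-\ell(t_{k-1})|\,dt\le Cn^{0.99}$.*

*Proof.* Write $a_k=a(t_k)$, $e_k=e(t_k)$, $f_k=x_k-a_k$, and

$$\omega_k=\sup_{t\in[t_{k-1},t_k]}|a(t)-a_{k-1}| .$$

Sums run over $1\le k\le L$ unless indicated. We claim that each of the following fails with probability at most $C/\Lambda$:

$$(1+t)\ell(t)\le\Lambda^2n\ \text{ for all }t\le T,\tag{10}$$

$$\sum_k\tau_k\omega_k^2\le\Lambda^2n,\tag{11}$$

$$\sum_k\tau_k\big(|\Pi_ke_k|^2+|f_k|^2\big)+\sum_{k\ge2}\tau_k|\Pi_{k-1}(a_k-a_{k-1})|^2+\int_0^T|a-\hat a|^2\le n^{0.61},\tag{12}$$

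$$\sum_k\frac{\tau_k}{h_k}\langle B_{t_k}-B_{t_{k-1}},e_{k-1}\rangle^2\le n^{1.61},\qquad (1+T)\,|x^{\rm gen}-a(T)|^2\le\Lambda n^2 .\tag{13}$$

Each follows from Markov's inequality and a bound on an expectation.

- For (10), Doob's inequality gives $\mathbb E\sup_{s\ge t}\ell(s)\le9n/(1+t)$. Apply this at the at most $\Lambda+1$ times $t=e^i-1\le T$ and take a union bound.
- For (11), Doob's inequality and Lemma A.1(1) bound the expectation by $Cn\Lambda$.
- For (12), condition on $U$. The projector $\Pi_k$ is $\mathcal F_{t_k}$-measurable and has rank at most $2L+1$. Hence $\mathbb E[|\Pi_ke_k|^2\mid\mathcal F_{t_k}]\le(2L+1)\|\Sigma(t_k)\|$. By Jensen's inequality, the same bound holds for $\Pi_k(a_{k+1}-a_k)$. By Lemma A.1(3), these terms have total expectation at most $Cn^{0.605}$. Averaging over $U$ gives $\mathbb E\sum\tau_k|f_k|^2\le\varepsilon^2/\eta$, and Lemma A.1(2) bounds the integral.
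- For (13), the Brownian increment is independent of $e_{k-1}$ given $U$. The two expectations are at most $2Ln$ and $\varepsilon^2/\theta\le n^2$.

The rest of the proof is deterministic.

**(a)** For $k\ge2$, we have $\Delta_k=a_k-a_{k-1}+f_k-f_{k-1}$. Also $|\Delta_1|\le|x^\circ|+|\mathbb EX|+\omega_1+|f_1|$. Apply (11) and (12).

**(b)** Since $\Delta_k$ lies in the range of $\Pi_k$,

$$|X-x_{k-1}|^2-|X-x_k|^2=|\Delta_k|^2+2\langle\Delta_k,\Pi_ke_k-f_k\rangle .$$

By Cauchy–Schwarz, (a) and (12), the $\tau$-weighted sum of the absolute cross terms is at most $C\Lambda n^{0.805}\le Cn^{0.81}$. For $k\ge1$, (10) and (12) give $\big||X-x_k|^2-d_k\big|\le Cn^{0.81}/\tau_k$. Now sum over $j<k\le i$.

**(e)** By (10), for $t\in[t_{k-1},t_k]$,

$$|\ell(t)-\ell(t_{k-1})|\le C\omega_k\Lambda\sqrt{n/\tau_k}.\tag{14}$$

By Cauchy–Schwarz and (11), the sum in (e) is at most $C\eta\sqrt L\,\Lambda^2n\le Cn^{0.99}$.

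**(c)** For a sequence $\varphi$, put $\|\varphi\|_\tau^2=\sum_{k\ge2}\tau_k\varphi_k^2$. Define

$$g_k^*=\sqrt{h_k}\,\ell(t_{k-1}),\qquad w_k=\Big(\int_{t_{k-1}}^{t_k}\ell^2\Big)^{1/2}.$$

For $k\ge2$ we have the two identities

$$g_k=\langle\xi_k,e_{k-1}\rangle+\langle\xi_k,f_k-f_{k-1}-\Pi_ke_k\rangle,$$

$$\sqrt{h_k}\,\xi_k=h_ke_{k-1}+(B_{t_k}-B_{t_{k-1}})-\int_{t_{k-1}}^{t_k}(a-a_{k-1})+\int_{t_{k-1}}^{t_k}(a-\hat a).$$

Substituting the second into the first gives

$$\begin{aligned}|g_k-g_k^*|\le{}&\frac{|\langle B_{t_k}-B_{t_{k-1}},e_{k-1}\rangle|}{\sqrt{h_k}}+\sqrt{h_k}\,\omega_k|e_{k-1}|\\&+|e_{k-1}|\Big(\int_{t_{k-1}}^{t_k}|a-\hat a|^2\Big)^{1/2}+\sqrt{2n}\,\big(|f_k|+|f_{k-1}|+|\Pi_ke_k|\big).\end{aligned}$$

By (10)–(13),

$$\|g-g^*\|_\tau^2\le C\big(n^{1.61}+\eta\Lambda^4n^2+\Lambda^2n^{1.61}\big)\le Cn^{1.96}.$$

By (10), both $\tau_kw_k^2$ and $\tau_k(g_k^*)^2$ are at most $C\eta\Lambda^4n^2\le Cn^{1.96}$ for every $k\ge1$. Hence $\|w\|_\tau^2+\|g^*\|_\tau^2\le C\Lambda^5n^2$.

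Next use (14), and the relation $h_k=e^\eta h_{k-1}$ for $k\ge3$. They give

$$|w_k-g_k^*|\le C\Lambda\sqrt{\eta n}\;\omega_k,\qquad |g_k^*-g_{k-1}^*|\le C\eta g_k^*+C\Lambda\sqrt{\eta n}\;\omega_{k-1}\quad(k\ge3).$$

Recall that $\hat g_2=0$ and $\hat g_k=g_{k-1}$ for $k\ge3$. With (11), these bounds give

$$\|g-w\|_\tau^2+\|\hat g-w\|_\tau^2\le Cn^{1.96},$$

which implies the first claim of (c). By Cauchy–Schwarz,

$$\sum_{k\ge2}\tau_k|g_k^2-w_k^2|\le Cn^{0.98}\cdot\Lambda^{2.5}n\le Cn^{1.987}.$$

The difference between $\int_{t_j}^T\ell^2$ and $\sum_{k\ge j+2}w_k^2$ is $w_{j+1}^2+\int_{t_L}^T\ell^2$. By (10), this is at most $Cn^{1.96}/\tau_j$. The second claim follows.

**(d)** This follows from (10), (12), (13) and the triangle inequality. ∎

### A.3 Proof of Theorem 4.5

Choose $0<\alpha<\alpha^*$ with $m\le\alpha n$ for large $n$. We have $F(0)>0$ and $-F'=\mu^2\le(F/\alpha^*)^2$ almost everywhere. Integrating this inequality gives a constant $c_0>0$ such that

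$$F(t)\ge\frac{c_0}{1+t}.\tag{15}$$

Fix a small $\kappa>0$ and work on the event of Appendix A.2. Below, $o(1)$ tends to zero in probability, uniformly in $j$. We bound each term of $\mathcal B$.

Suppose first that $t_j\le T'$ and $\tau_j\ge e^{2\kappa}$. Define $t^-$ by $1+t^-=e^{-\kappa}\tau_j$, so that $t^-\ge t_1$ for large $n$. For $t\in[t^-,t_j)$, Lemma A.2(b) bounds $d_j$ by the loss at the last checkpoint not exceeding $t$, plus $Cn^{0.81}/\tau_j$. Average over this interval, whose length is $(1-e^{-\kappa})\tau_j$. Lemma A.2(e), Assumption 4.4 and the monotonicity of $\mu$ give

$$d_j/n\le\mu(t^-)+o(1)/\tau_j .\tag{16}$$

If instead $\tau_j<e^{2\kappa}$, put $t^-=0$. Lemma A.2(b) and Assumption 4.4 give $d_j+\mathbf 1_{j=0}|b|^2/m\le(v+o(1))n$.

In both cases, the definition of $\alpha^*$ and the bound $\mu(t)\le1/(1+t)$ yield

$$\frac{m\,d_j+\mathbf 1_{j=0}|b|^2}{n^2}\le\frac\alpha{\alpha^*}F(t^-)+\frac{o(1)}{\tau_j}\le\frac\alpha{\alpha^*}F(t_j)+\frac{C\kappa+o(1)}{\tau_j}.$$

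Since $(\ell/n)^2\ge\mu^2-2\mu\,|\ell/n-\mu|$, we also have

$$\frac1{n^2}\int_{t_j}^{T}\ell^2\ge F(t_j)-\frac1{T'}-\frac{o(1)}{\tau_j}.$$

Choose $\kappa$ with $C\kappa<c_0(1-\alpha/\alpha^*)$. By (15), with high probability every term of $\mathcal B$ with $t_j\le T'$ is at most $n^2/T'$.

For $t_j>T'$, let $t_i$ be the last checkpoint not exceeding $T'$. Lemma A.2(b) and (16) give $d_j\le d_i+Cn^{0.81}/\tau_i\le Cn/T'$. Hence $\mathcal B\le Cn^2/T'$, and Theorem 4.3 completes the proof. ∎

### A.4 Proof of Proposition 5.1

(1) Fix $t$. Estimate each timestamp by its conditional mean given the entire two-sided noisy series. The errors form a stationary ergodic sequence, because they are a factor of an ergodic process paired with independent i.i.d. noise. Let $\mu(t)$ be their mean square per coordinate. It is nonincreasing and at most $1/(1+t)$.

By martingale convergence, the finite-window estimate of a timestamp approaches the two-sided estimate in $L^2$ as its distance from the ends of the window grows. The ergodic theorem then gives $\ell(t)/n\to\mu(t)$ in $L^1$. Dominated convergence proves the condition for each fixed $T'$, and a diagonal argument lets $T'\to\infty$.

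(2) The coordinates of $e(t)$ are i.i.d. Let $\mu(t)$ be their second moment. Conditional expectation is a contraction in $L^4$, so

$$\|e(t)_1\|_{L^4}\le2\,\big\|X_1-(Y_t)_1/(1+t)\big\|_{L^4}=O\big((1+t)^{-1/2}\big).$$

Thus $\mathbb E|\ell(t)/n-\mu(t)|=O\big(n^{-1/2}/(1+t)\big)$, whose integral over $[0,T]$ is $O(\Lambda/\sqrt n)$.

(3) Here $\mu(t)=F(t)=1/(1+t)$, so $\alpha^*=1/v$. Choose $\kappa$ with $(v-1)/v<\kappa<\alpha(v-1)$, and put

$$\mathcal T=\big\{x:\ |x^\circ+(v-1)x|^2\le v^2\kappa n\big\}.$$

The law of large numbers gives $p(\mathcal T)\to1$. Let $Q$ be the projector onto the row space of $A$. A feasible $x\in\mathcal T$ has $Qx=Qx^\circ$, which forces $|Qx^\circ|^2\le\kappa n$. But $|Qx^\circ|^2/n\to\alpha(v-1)>\kappa$ in probability. ∎

### A.5 Proof of Theorem 5.2

Constants in this subsection may depend on $\lambda,q,\alpha$. Let $\nu$ be the counting measure of $\mathcal Z$, let $\sigma$ be the uniform probability measure on the sphere, and put $\bar\nu=q^{-n/2}\sigma$. Let $Q$ be the projector onto the row space of $A$. Gaussian conditioning gives

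$$D(t,y)=\frac1{1+\lambda t}\Big(\lambda y+\sqrt{1-\lambda}\ \frac{\int z\,e^{\langle h,z\rangle}d\nu}{\int e^{\langle h,z\rangle}d\nu}\Big),\qquad h=\frac{\sqrt{1-\lambda}}{1+\lambda t}\,y .\tag{17}$$

**Part 1.** Let $t^*$ solve $1+\lambda t^*=q(1+t^*)$. We claim that

$$\mu(t)=\frac1{1+t}\quad(t<t^*),\qquad \mu(t)=\frac\lambda{1+\lambda t}\quad(t\ge t^*).$$

Loss curves of this type are well known for random codes [26]. We give the short argument.

The channel from $z$ to $Y_t$ is Gaussian with capacity $\frac12\log\frac{1+t}{1+\lambda t}$. This exceeds the code rate $\frac12\log\frac1q$ exactly when $t>t^*$. Below capacity, a random spherical code has exponentially small error probability [27].

Fix $\epsilon>0$. For all $t\ge t^*+\epsilon$, it follows that $e(t)$ is within $e^{-\Omega(n)}$ in $L^2$ of the error made when $z$ is known. That error is $\mathcal N(0,\mu(t)I)$. Since $T\le e^\Lambda$,

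$$\mathbb E\int_{t^*+\epsilon}^T|\ell/n-\mu|\to0 .$$

The I-MMSE identity [28] states that $\int_0^t\bar\ell=2I(X;Y_t)$. Conditionally on $\mathcal Z$, this equals $2I(z;Y_t)+n\log(1+\lambda t)$. At $t=t^*+\epsilon$, Fano's inequality shows that its average over $\mathcal Z$ is at least $n\log(1+t^*)-o(n)$. Since $\epsilon$ is arbitrary,

$$\mathbb E\int_0^{t^*}\Big|a(t)-\frac{Y_t}{1+t}\Big|^2dt=\mathbb E\int_0^{t^*}\Big(\frac n{1+t}-\bar\ell(t)\Big)dt=o(n).$$

Also $|X-Y_t/(1+t)|^2/n\to1/(1+t)$ in $L^1$, uniformly on $[0,t^*]$. The interval $[t^*,t^*+\epsilon]$ contributes at most $2\epsilon$ in expectation. This proves the claim.

For $t\ge t^*$, we have $F(t)/\mu(t)=1$. For $t<t^*$,

$$\frac{F(t)}{\mu(t)}=1-\Big(1-\frac\lambda q\Big)\frac{1+t}{1+t^*}.$$

Since $|X|^2/n\to1=\mu(0)$, we may take $v=1$, and $\alpha^*=\lambda/q$.

**Part 2.** Choose $\lambda<\kappa_0<\kappa<\alpha q$ and take the network of Lemma A.3 below. Put

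$$\mathcal T=\big\{x:\ |z-\sqrt{1-\lambda}\,x|^2\le\kappa_0n\text{ for some }z\in\mathcal Z\big\}.$$

For a sample $X$ with codeword $z$, the vector $z-\sqrt{1-\lambda}X=\lambda z-\sqrt{\lambda(1-\lambda)}\,G$ has squared norm $(\lambda+o(1))n$. So $p(\mathcal T)\to1$.

With high probability, the least singular value of $A$ is at least $(1-\sqrt\alpha)\sqrt n/2$. Suppose $x\in\mathcal T$ and $|Ax|\le cn$, with $c$ small. The corresponding codeword then satisfies

$$|Qz|\le\sqrt{\kappa_0n}+|Qx|\le\sqrt{\kappa n}.$$

As $\kappa_0<q$, the point $x$ is aligned in the sense of Lemma A.3. That lemma gives the lower bound.

Under $\sigma$, the variable $|Qz|^2/n$ has the $\mathrm{Beta}(m/2,(n-m)/2)$ law. So the intensity of codewords with $|Qz|^2/n$ near $s$ has exponential rate

$$\psi(s)=\frac12\Big[\alpha\log\frac s\alpha+(1-\alpha)\log\frac{1-s}{1-\alpha}-\log q\Big].$$

In particular,

$$\psi(\alpha q)=\frac{1-\alpha}2\log\frac{1-\alpha q}{q-\alpha q}>0 .$$

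For $\alpha$ close to $\lambda/q$, we therefore have $\psi(\lambda)>0$. With high probability, some codeword then has $|Qz|^2\le\lambda n$. The point $(z-Qz)/\sqrt{1-\lambda}$ lies in $\mathcal T\cap\ker A$.

**Part 3.** Under the posterior, the codeword $z$ has weight proportional to $\exp\big(-\frac{1-\lambda}{2\lambda}|Qz|^2\big)$. Given $z$,

$$X=(I-Q)\big(\sqrt{1-\lambda}\,z+\sqrt\lambda\,G\big).$$

The function $\Psi(s)=\psi(s)-\frac{1-\lambda}{2\lambda}s$ is concave. Since $\lambda<q/2$,

$$2\Psi'(\alpha q)<\frac1q-\frac{1-\lambda}\lambda<0 .$$

Choose $\kappa_0<\kappa<\alpha q$ with $\psi(\kappa_0)>0$ and $\Psi'(\kappa_0)<0$, and take the network of Lemma A.3.

By Poisson concentration, the codewords with $|Qz|^2/n$ near $\kappa_0$ have total weight at least $e^{n\Psi(\kappa_0)-o(n)}$ with high probability. By Markov's inequality, those with $|Qz|^2>\kappa n$ have total weight at most $e^{n\Psi(\kappa)+o(n)}$ with high probability. Since $\Psi(\kappa)<\Psi(\kappa_0)$, the posterior codeword has $|Qz|^2\le\kappa n$ with high probability. Using $\kappa<\alpha q<\lambda$, we then get

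$$|z-\sqrt{1-\lambda}X|^2=|Qz|^2+\big|(I-Q)\big(\lambda z-\sqrt{\lambda(1-\lambda)}\,G\big)\big|^2\le(2\lambda+o(1))n<qn .$$

So a posterior sample is aligned with high probability. By Lemma A.3, the algorithm's output is aligned with probability $o(1)$. The expected total variation distance therefore tends to one. ∎

**Lemma A.3.** *Fix $0<\kappa<\alpha q$. Call $x$ aligned if some codeword with $|Qz|^2\le\kappa n$ lies within distance $\sqrt{qn}$ of the ray $\mathbb R_+x$. There are $c>0$ and a network $\hat D$, independent of $A$, such that $\sup|\hat D-D|\le e^{-cn}$ with high probability, and any algorithm making at most $e^{cn}$ queries outputs an aligned point with probability $o(1)$.*

*Proof.* For $q'\in(q,1)$ and $y\ne0$, define the spherical cap

$$\mathrm{Cap}(y)=\big\{z:\ \langle z,y\rangle\ge\sqrt{(1-q')n}\,|y|\big\}.$$

Let $\mathrm{Cap}(0)$ be any fixed such cap. For $y\neq0$, the cap contains every point of the sphere within distance $\sqrt{qn}$ of $\mathbb R_+y$. Each cap lies in a ball of radius $\sqrt{q'n}$, whose center we call $z_0$. Its intensity is $\bar\nu(\mathrm{Cap}(y))=(q'/q)^{n/2}e^{o(n)}$, which is exponentially large.

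*A given cap rarely contains a useful codeword.* Let $E=\mathrm{Cap}(y)\cap\{|Qz|^2\le\kappa n\}$. Put $v_1=\kappa/\alpha$ and $v_2=(q'-\kappa)/(1-\alpha)$, so that $v_1<v_2$. Every point $x$ of the thickened set $\{\rho z: z\in E,\ 1-1/n\le\rho\le1\}$ satisfies

$$(v_1^{-1}-v_2^{-1})|Qx|^2+v_2^{-1}|x-z_0|^2\le n+O(1).$$

The left side is a nonnegative quadratic. Its quadratic part has eigenvalue $v_1^{-1}$ with multiplicity $m$, and $v_2^{-1}$ with multiplicity $n-m$. The full shell $\{1-1/n\le|x|/\sqrt n\le1\}$ holds a constant fraction of the volume of the ball of radius $\sqrt n$. Comparing volumes gives

$$\sigma(E)\le Cv_1^{m/2}v_2^{(n-m)/2}.$$

At $q'=q$ we have $\alpha v_1+(1-\alpha)v_2=q$ and $v_1\ne v_2$, so $v_1^\alpha v_2^{1-\alpha}<q$. Fix $q'>q$ close enough to $q$ that this inequality persists. Then $\bar\nu(E)\le e^{-2cn}$ for some $c>0$, uniformly in $y$ and $Q$.

*The network.* Define $\hat D(t,y)$ by (17), replacing $\nu$ by the measure that equals $\nu$ on $\mathrm{Cap}(y)$ and $\bar\nu$ outside it. A query reveals no more than the codewords in one cap. We give the algorithm those codewords, and treat its output as one further query.

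Given $A$ and the history, $\mathcal Z$ is still Poisson outside the caps explored so far. Each query therefore reveals a new codeword with $|Qz|^2\le\kappa n$ with probability at most $e^{-2cn}$. A union bound over at most $e^{cn}+1$ queries proves the claim about aligned outputs.

*Accuracy.* We use the relative Vapnik–Chervonenkis inequality [29]. For $K$ i.i.d. points and a class of VC dimension $d$, with probability at least $1-1/n$, the number of points in every set of the class differs from its mean $\bar k$ by at most $C(\sqrt{\bar k\Gamma}+\Gamma)$, where $\Gamma=d\log K+\log n$.

Intersections of at most three half-spaces have VC dimension $O(n)$. Condition on the number of codewords, which is within $nq^{-n/4}$ of $q^{-n/2}$ with high probability. We find that, with high probability, every such intersection $V$ satisfies

$$|\nu(V)-\bar\nu(V)|\le Cn^2\big(1+\sqrt{\bar\nu(V)}\big).\tag{18}$$

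Let $f(z)$ be $1$, or $\sqrt n+\langle u,z\rangle$ for a unit vector $u$. Let $V_s=\{e^{\langle h,z\rangle}>s\}$, and let $\bar s$ be the value of $e^{\langle h,z\rangle}$ on the boundary of $\mathrm{Cap}(y)$. By the layer-cake formula,

$$\int_{\mathrm{Cap}(y)^c}f\,e^{\langle h,z\rangle}\,d(\nu-\bar\nu)=\int_0^{2\sqrt n}\!\!\int_0^{\bar s}(\nu-\bar\nu)\big(\{f>s'\}\cap\mathrm{Cap}(y)^c\cap V_s\big)\,ds\,ds' .$$

For $s<\bar s$, the set $V_s$ contains the cap, so $\bar\nu(V_s)$ is exponentially large. By (18), the integrand is at most $e^{-c'n}\nu(V_s)$ in absolute value, for some $c'>0$.

Since $\int_0^\infty\nu(V_s)\,ds=\int e^{\langle h,z\rangle}d\nu$, the numerator and denominator of the ratio in (17) each change by at most an exponentially small multiple of the denominator. This holds uniformly in $(t,y)$. Decreasing $c$ if necessary completes the proof. ∎
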